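\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oneE}{\mathbf{1}_E}
\newcommand{\irlo}{\texttt{IRLO}}
\newcommand{\pirlo}{\texttt{PIRLO}}

\title{Offline Inverse RL:\\ A Short Proof of the Pessimistic Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Inverse reinforcement learning} (IRL) asks which rewards explain the behavior of an \emph{expert}. Since many do, a natural target is the whole \emph{feasible reward set}. In the \emph{offline} setting, \citet{lmm} proved that their pessimistic algorithm \pirlo{} encloses this set between an inner and an outer estimate, both close to the best learnable ones after polynomially many trajectories. Their proof builds rewards recursively along extremal transition models, once for each estimate, and then tracks how the errors propagate. In this paper, we replace these constructions with one explicit shift of the reward: subtract the usual uncertainty penalty and add a constant bonus on the expert's support. Counting how often the bonus can be collected then settles both estimates in both semimetrics. The proof is self-contained and leaves the algorithm and the assumptions unchanged. It also saves a factor $\ln(1/\delta)$, and it lowers $H^8$ to $H^6$ in the variant where rewards may be altered only where data exist.
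\end{abstract}

\section{Introduction}
\emph{Inverse reinforcement learning} (IRL) seeks a reward under which the observed policy of an expert is optimal. The answer is far from unique \citep{ng}, which led \citet{m21} to study the estimation of the set of all answers, the \emph{feasible set}.

With \emph{offline} data, some transitions are never observed, and the feasible set is in general not identifiable. \citet{lmm} therefore target its tightest learnable subset and superset. Their main theorem says that the algorithm \pirlo{} estimates both in Hausdorff distance and is \emph{inclusion monotonic}, i.e., its two outputs enclose the true feasible set with high probability.

The only proof that we know of is the original one \citep[Appendix F]{lmm}. It introduces four extremal transition models, each with its own policy, and two recursively defined rewards. The distance to each of these rewards is bounded separately on three classes of state-action pairs, through a further recursion. The statistical part uses a time-uniform bound on the KL divergence and the Lambert function.

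\textbf{The Idea}~~One has to show that a reward under which the expert beats every deviation can be changed slightly so that this remains true under perturbed dynamics. We first subtract an uncertainty penalty, so that no policy gains from the perturbation. We then pay a bonus $\lambda$ for each expert action on the expert's support. With $n$ steps left, the expert collects the bonus $n$ times, whereas a policy that deviates now collects it at most $n-1$ times. It is thus enough that \emph{one} bonus covers the expert's total loss.

\textbf{Contributions}~~This observation leads to the following results.
\begin{itemize}[noitemsep,leftmargin=*]
\item We write the targets and the outputs of \pirlo{} in a common form (Section~\ref{sec:concepts}), so that one inequality serves the subset and the superset.
\item We prove the main theorem of \citet{lmm} for both of their semimetrics, with explicit constants and one factor $\ln(1/\delta)$ fewer (Section~\ref{sec:pirlo}). The core of the argument, Lemma~\ref{lem:shift}, is a chain of three inequalities.
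\item The shift vanishes outside the support of the data. Hence the same proof covers the stricter requirement of their Appendix F.4, with $H^6$ in place of $H^8$.
\item For completeness, we recover their guarantees for the non-pessimistic algorithm \irlo{} (Section~\ref{sec:irlo}). The main theorem does not depend on this part.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of our tools. Appendices~\ref{app:repr}--\ref{app:tech} contain the proofs. The only results quoted without proof are Bellman's equations and optimality criterion, and the Hoeffding and Chernoff bounds for a binomial variable.

\section{Preliminaries}
\textbf{Markov Decision Processes without Reward}~~We fix finite state and action spaces, a horizon $H$, an initial distribution $\mu_0$, and an unknown transition model $p$. The letter $z=(s,a,h)$ denotes a state-action-stage triple. A \emph{model} $q$ assigns a next-state distribution $q_z$ to each triple. At stage $H$, all models and all trajectories move to one dummy terminal state. A \emph{reward} is any real function $r$ of $z$, with no bound imposed. Policies are Markov and may depend on the stage.

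\textbf{Value Functions and Optimality}~~We write $Q^\pi(z;q,r)$ and $V^\pi_h(s;q,r)$ for the expected sum of the rewards of stages $h,\dots,H$ under policy $\pi$ and model $q$, starting from $z$ and from $(s,h)$, respectively. We set $V^\pi_{H+1}=0$. The \emph{utility} is $J(\pi;q,r)=\mathbb{E}_{s\sim\mu_0}V^\pi_1(s;q,r)$. Given $q$ and $r$, the policy $\pi$ is \emph{greedy} at $(s,h)$ if it plays there only maximizers of $a\mapsto Q^\pi(s,a,h;q,r)$. By Bellman's criterion, a policy that is greedy everywhere maximizes the utility \citep{puterman}.

\textbf{Offline Setting}~~The dataset $\cD^E$ holds $\tau^E\ge1$ independent trajectories of the deterministic expert's policy $\pi^E$. The dataset $\cD^b$ holds $\tau^b$ independent trajectories of a behavioral policy $\pi^b$. Each trajectory records its $H$ state-action pairs. We use the following quantities.
\begin{itemize}[noitemsep,leftmargin=*]
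\item $\cS^E$ and $\cZ^E$ are the sets of pairs $(s,h)$ and of triples that $\pi^E$ visits with positive probability. The least of these probabilities is $\rho^E_{\min}$, and $\oneE$ is the indicator of $\cZ^E$.
\item $\rho(z)$ is the probability that $\pi^b$ visits $z$, so that $\sum_z\rho(z)=H$. Its support is $\cZ^b$, and $Z=|\cZ^b|$.
\item $\rho^b_{\min}$ and $\rho^{b,E}_{\min}$ are the minima of $\rho$ over $\cZ^b$ and over $\cZ^E$.
\item $S_{\max}$ is the largest number of states that $\pi^b$ can reach at a single stage.
\end{itemize}
\begin{ass}[Expert's covering]\label{ass}
$\pi^b_h(\pi^E_h(s)|s)>0$ for every $(s,h)\in\cS^E$.
\end{ass}
This assumption is in force throughout. It makes every trajectory of the expert possible under $\pi^b$, so that $\cZ^E\subseteq\cZ^b$.

\textbf{Equivalence Classes}~~Let $[\pi^E]$ be the set of policies that agree with $\pi^E$ on $\cS^E$, and let $[p]$ be the set of models that agree with $p$ on $\cZ^b$. We call a model $q$ \emph{confining} if $q_z(s')=0$ whenever $z=(s,a,h)\in\cZ^E$, $h<H$, and $(s',h+1)\notin\cS^E$. In a confining model, a trajectory that starts in $\cZ^E$ and follows a policy $\pi\in[\pi^E]$ stays in $\cZ^E$. Therefore:
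\begin{equation}\label{eq:conf}
\text{on $\cZ^E$, $\;Q^\pi(\cdot\,;q,r)=Q^{\pi^E}(\cdot\,;q,r)$, and this depends only on $q$ and $r$ restricted to $\cZ^E$.}
\end{equation}
Every model in $[p]$ agrees with $p$ on $\cZ^E$. It is thus confining, and it gives the expert the same trajectory distribution as $p$.

\section{Solution Concepts in a Common Form}\label{sec:concepts}
In this section, we recall the learning targets and restate them in the form that \pirlo{} uses for its outputs.

\begin{defi}[Feasible, Sub- and Super-Feasible Sets, \citealp{lmm}]
The feasible set of a model $q$ is $\cR_q=\{r: J(\pi^E;q,r)=\max_\pi J(\pi;q,r)\}$. The sub- and super-feasible sets are
\[
\cR^\cap=\bigcap_{q\in[p]}\cR_q,\qquad \cR^\cup=\bigcup_{q\in[p]}\cR_q .
\]
\end{defi}

\textbf{Deviations and Gaps}~~A \emph{deviation} is a triple $z=(s,a,h)$ with $(s,h)\in\cS^E$ and $a\ne\pi^E_h(s)$. We pair it with $z^E=(s,\pi^E_h(s),h)$. For a policy $\pi\in[\pi^E]$ and two models $u,v$, the \emph{gap} is
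\[
G^\pi_z(u,v,r)=Q^{\pi^E}(z^E;u,r)-Q^\pi(z;v,r).
\]
In words, we evaluate the expert in $u$ and the deviation in $v$. With $z$ ranging over deviations and $\pi$ over $[\pi^E]$, we define, for a model $q$ and a set of models $\cC$:
\begin{align*}
\cF(q)&=\{r:\ \forall z,\pi,\ \ G^\pi_z(q,q,r)\ge0\},\\
\cF^\cap(\cC)&=\{r:\ \forall z,\pi,\ \forall u,v\in\cC,\ \ G^\pi_z(u,v,r)\ge0\},\\
\cF^\cup(\cC)&=\{r:\ \forall z,\pi,\ \exists u,v\in\cC,\ \ G^\pi_z(u,v,r)\ge0\}.
\end{align*}
The next result collects characterizations due to \citet[Section 3 and Appendix F.2]{lmm}. We prove it directly in Appendix~\ref{app:repr}.

\begin{thr}\label{thm:repr}
$\cR_q=\cF(q)$ for every $q\in[p]$. Moreover, $\cR^\cap=\cF^\cap([p])$ and $\cR^\cup=\cF^\cup([p])$.
\end{thr}

\section{PAC Framework}
We keep the performance criteria of \citet{lmm}.

\textbf{Dissimilarity Functions}~~For a real function $g$ of $z$, consider the norms
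\[
\|g\|_d=\sum_z\rho(z)|g(z)|+\sum_{h=1}^H\ \max_{(s,a):(s,a,h)\notin\cZ^b}|g(s,a,h)|,
\qquad
\|g\|_{d_\infty}=\sum_{h=1}^H\max_{s,a}|g(s,a,h)|,
\]
where an empty maximum is $0$. For $c\in\{d,d_\infty\}$, the semimetric between rewards (with $0/0=0$) and the associated Hausdorff distance are
\[
c(r,r')=\frac{\|r-r'\|_c}{\max\{\|r\|_\infty,\|r'\|_\infty\}},\qquad
\cH_c(\cR,\cR')=\max\Big\{\sup_{r\in\cR}\inf_{r'\in\cR'}c(r,r'),\ \sup_{r'\in\cR'}\inf_{r\in\cR}c(r,r')\Big\}.
\]
We will use the following immediate property:
\begin{equation}\label{eq:dom}
|r'-r|\le\|r\|_\infty\, g\ \text{ entrywise}\quad\Longrightarrow\quad c(r,r')\le\|g\|_c .
\end{equation}

\begin{defi}[$(\epsilon,\delta)$-PAC Algorithm]
Let $\epsilon\in(0,2H]$ and $\delta\in(0,1)$. An algorithm with outputs $\widehat\cR^\cap,\widehat\cR^\cup$ is \emph{$(\epsilon,\delta)$-PAC for $c$-IRL} if, with probability at least $1-\delta$, both $\cH_c(\cR^\cap,\widehat\cR^\cap)\le\epsilon$ and $\cH_c(\cR^\cup,\widehat\cR^\cup)\le\epsilon$.
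\end{defi}

\textbf{Sample Sizes}~~Our bounds are expressed through
\[
L=\ln\frac{4Z}{\delta},\qquad T(K)=2K\big(L+S_{\max}\ln(4K)\big),
\]
\[
C_d=H^3Z,\qquad C_{d_\infty}=\frac{H^4}{\rho^b_{\min}},\qquad C_E=\frac{H^6}{\rho^{b,E}_{\min}}.
\]
To identify the supports, we also need two conditions that do not involve $\epsilon$:
\begin{equation}\label{eq:cov}
\tau^E\ge\frac{\ln(4|\cS^E|/\delta)}{\ln\frac1{1-\rho^E_{\min}}},\qquad
\tau^b\ge 8L+\frac{8L}{\ln\frac1{1-\rho^b_{\min}}}.
\end{equation}
A fraction with an infinite denominator is read as $0$. For $K\ge1$, the summand $8L$ is at most $4T(K)$, so it does not show in the rates below.

\section{Estimation without Pessimism (\irlo)}\label{sec:irlo}
We begin with the plug-in algorithm, whose estimates \pirlo{} shares.

\textbf{Algorithm}~~From $\cD^E$, \irlo{} reads the set $\widehat\cS^E$ of visited pairs and the expert's actions on it. These stand in for $\cS^E$ and $\pi^E$ in the definitions of $\cF$, $\cF^\cap$, $\cF^\cup$, and of confining models. From $\cD^b$, it reads the set $\widehat\cZ^b$ of visited triples, their counts $N(z)$, and the empirical next-state distributions $\widehat p_z$. Let $[\widehat p]$ be the set of models that agree with $\widehat p$ on $\widehat\cZ^b$. The outputs are $\bigcap_{q\in[\widehat p]}\cF(q)$ and $\bigcup_{q\in[\widehat p]}\cF(q)$.

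\textbf{Sample Complexity Analysis}~~The following statement implies both theorems in Section 5 of \citet{lmm}.

\begin{thr}\label{thm:irlo}
Let $c\in\{d,d_\infty\}$. Under Assumption~\ref{ass} and conditions~\eqref{eq:cov}, \irlo{} is $(\epsilon,\delta)$-PAC for $c$-IRL whenever
\[
\tau^b\ge T\Big(\frac{4C_c}{\epsilon^2}\Big)=\widetilde{\mathcal O}\Big(\frac{C_c}{\epsilon^2}\Big(\ln\frac1\delta+S_{\max}\Big)\Big).
\]
\end{thr}

\section{Estimation with Pessimism (\pirlo)}\label{sec:pirlo}
In this section, we state the main theorem, which adds the following property to the PAC requirement.

\begin{defi}[Inclusion Monotonic Algorithm, \citealp{lmm}]
An algorithm is \emph{$\delta$-inclusion monotonic} if $\widehat\cR^\cap\subseteq\cR_p\subseteq\widehat\cR^\cup$ with probability at least $1-\delta$.
\end{defi}

\textbf{Algorithm}~~Let $k=S_{\max}-1$. \pirlo{} uses the confidence radii
\[
b(z)=\sqrt{\frac{2\beta(N(z))}{N(z)}}\quad(z\in\widehat\cZ^b),\qquad
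\beta(n)=L+k\ln\big(e(1+n/k)\big),
\]
where $\beta(n)=L$ if $k=0$. It evaluates them with the values of $Z$ and $S_{\max}$ observed in $\cD^b$. We put $b=0$ outside $\widehat\cZ^b$. The confidence set is
\[
\widehat\cC=\big\{q\text{ confining}:\ \|q_z-\widehat p_z\|_1\le b(z)\ \ \forall z\in\widehat\cZ^b\big\},
\]
and the outputs are $\widehat\cR^\cap=\cF^\cap(\widehat\cC)$ and $\widehat\cR^\cup=\cF^\cup(\widehat\cC)$. Since $\widehat\cC$ is compact, these are the relaxed sets of \citet{lmm}, who write the two conditions as ``$\min\ge\max$'' and ``$\max\ge\min$''.\footnote{The display in their Section 6 ranges over all actions, while their membership checker (Algorithm 2) and their proofs (Appendix F.3) leave out the expert's own action. We follow the latter: otherwise, the subset would require the expert's value to be constant over $\widehat\cC$. Their Appendix D.5 enlarges $\widehat\cC$ in a corner case that cannot occur once $\widehat\cS^E=\cS^E$, so our proof applies to either version of $\widehat\cC$.}

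\textbf{Sample Efficiency and Inclusion Monotonicity}~~Both guarantees hold on a single event.

\begin{thr}[Main Theorem]\label{thm:main}
Let $c\in\{d,d_\infty\}$. Under Assumption~\ref{ass} and conditions~\eqref{eq:cov}, \pirlo{} is $\delta$-inclusion monotonic. If also $\tau^b\ge T\big(80(C_c+C_E)/\epsilon^2\big)$, then it is $(\epsilon,\delta)$-PAC for $c$-IRL. In particular, its sample complexity for $d$-IRL is at most
\begin{align*}
\tau^b&\le\widetilde{\mathcal O}\Bigg(\frac1{\epsilon^2}\bigg(H^3Z+\frac{H^6}{\rho^{b,E}_{\min}}\bigg)\bigg(\ln\frac1\delta+S_{\max}\bigg)+\frac{\ln\frac1\delta}{\ln\frac1{1-\rho^b_{\min}}}\Bigg),&
\tau^E&\le\widetilde{\mathcal O}\Bigg(\frac{\ln\frac1\delta}{\ln\frac1{1-\rho^E_{\min}}}\Bigg),
\end{align*}
and the same holds for $d_\infty$-IRL with $H^4/\rho^b_{\min}$ in place of $H^3Z$.
\end{thr}

We add three comments. First, the two theorems in Section 6 of \citet{lmm} are these bounds with the $1/\epsilon^2$ terms multiplied by a further $\ln(1/\delta)$. As in their analysis, inclusion is established once the supports are identified. A condition of this kind is unavoidable for \pirlo{}: when $H=1$, an initial state missing from $\cD^E$ is subject to no constraint.

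Second, the proof rests on the single map
\begin{equation}\label{eq:map}
r\ \longmapsto\ r+\|r\|_\infty\big(\lambda\oneE-2Hb\big),\qquad \lambda=4H^2\max_{z\in\cZ^E}b(z),
\end{equation}
which sends $\cR^\cap$ into $\widehat\cR^\cap$ and $\widehat\cR^\cup$ into $\cR^\cup$. The penalty $2Hb$ accounts for the term $C_c$, and the bonus $\lambda$ for the term $C_E$. Any sets lying between the outputs and the targets inherit the guarantees. This includes the unrelaxed estimators of \citet{lmm}, in which $u=v$.

Third, the map~\eqref{eq:map} leaves $r$ unchanged outside $\cZ^b$. \citet[Appendix F.4]{lmm} obtain this property by a separate construction, which raises $H^6$ to $H^8$. Here it comes at no cost.

\section{Conclusion}
We have shown that the guarantee of \pirlo{} follows from one explicit shift of the reward. The shift preserves each gap inequality on its own, so it makes no difference whether the models are quantified universally or existentially. The extremal models of the confidence set are never needed.

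\textbf{Limitations and Future Works}~~We prove upper bounds only. We do not determine whether every inclusion monotonic algorithm must pay the $H^6$ term. Our counting argument also uses the fact that the expert stays in a known support, so an extension beyond tabular problems would need a substitute for it.

\begin{thebibliography}{99}\small
\bibitem[Ciosek(2022)]{ciosek} K.~Ciosek. Imitation learning by reinforcement learning. \emph{ICLR}, 2022. arXiv:2108.04763.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.
\bibitem[Kearns and Singh(2002)]{ks} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.
\bibitem[Kim et~al.(2024)]{kim24} K.~Kim, J.~Zhang, A.~Ozdaglar, and P.~A. Parrilo. A unified linear programming framework for offline reward learning from human demonstrations and feedback. arXiv:2405.12421, 2024.
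\bibitem[Kim et~al.(2026)]{kim26} K.~Kim, S.~Deshmukh, N.~Vlassis, and J.~Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.
\bibitem[Lazzati et~al.(2024)]{lmm} F.~Lazzati, M.~Mutti, and A.~M. Metelli. Offline inverse RL: New solution concepts and provably efficient algorithms. \emph{ICML}, 2024. arXiv:2402.15392.
\bibitem[Lazzati et~al.(2025)]{l25} F.~Lazzati, M.~Mutti, and A.~M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.
\bibitem[Metelli et~al.(2021)]{m21} A.~M. Metelli, G.~Ramponi, A.~Concetti, and M.~Restelli. Provably efficient learning of transferable rewards. \emph{ICML}, 2021.
\bibitem[Metelli et~al.(2023)]{m23} A.~M. Metelli, F.~Lazzati, and M.~Restelli. Towards theoretical understanding of inverse reinforcement learning. \emph{ICML}, 2023. arXiv:2304.12966.
\bibitem[Ng and Russell(2000)]{ng} A.~Y. Ng and S.~Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
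\bibitem[Petrik et~al.(2016)]{petrik} M.~Petrik, Y.~Chow, and M.~Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. \emph{NeurIPS}, 2016. arXiv:1607.03842.
\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Wang et~al.(2019)]{red} R.~Wang, C.~Ciliberto, P.~Amadori, and Y.~Demiris. Random expert distillation: Imitation learning via expert policy support estimation. \emph{ICML}, 2019. arXiv:1905.06750.
\bibitem[Weissman et~al.(2003)]{weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.
\bibitem[Yu et~al.(2020)]{mopo} T.~Yu, G.~Thomas, L.~Yu, S.~Ermon, J.~Zou, S.~Levine, C.~Finn, and T.~Ma. MOPO: Model-based offline policy optimization. \emph{NeurIPS}, 2020.
\bibitem[Zhao et~al.(2024)]{zhao} L.~Zhao, M.~Wang, and Y.~Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. \emph{ICML}, 2024. arXiv:2312.00054.
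\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}
We first review works on the feasible set, and then the sources of our tools.

\citet{ng} describe the feasible rewards by linear inequalities. \citet{m21} and \citet{m23} study their estimation with a generative model. They compare two feasible sets by correcting a reward so that its value functions survive the change of model. \citet{lmm}, to whom the setting, the algorithms, and the original theorems are due, apply this matching to extremal models. We use it only for \irlo{}, and only on $\cZ^E$. \citet{zhao} subtract an uncertainty penalty from the estimated rewards in offline IRL, to obtain entrywise monotonicity rather than inclusion of sets. Later works consider linear programming formulations \citep{kim24}, the degree of compatibility of a given reward \citep{l25}, and suboptimal demonstrators \citep{kim26}. They address different estimators or error criteria.

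\paragraph{Additional Related Works} Lemma~\ref{lem:sim} is a standard form of the simulation lemma \citep{ks}. The fact that a penalty proportional to the $\ell_1$ model error yields a lower bound on the value of every policy underlies the reward-adjusted MDP of \citet{petrik} and the method of \citet{mopo}. The indicator of the expert's support is a known imitation reward \citep{red,ciosek}, and \citet{lmm} note that a reward of this kind is always feasible. The backward induction in Appendix~\ref{app:repr} is that of robust dynamic programming \citep{iyengar}, and it yields one of the four extremal pairs of \citet{lmm}. The union bound over subsets in Lemma~\ref{lem:conc} follows \citet{weissman}. Our contribution is to combine the penalty with a small multiple of the indicator (Lemma~\ref{lem:shift}), which removes the need to match value functions.

\section{Proof of Theorem~\ref{thm:repr}}\label{app:repr}
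\begin{proof}
Fix $r$ and $q\in[p]$. We claim that the following are equivalent:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $r\in\cR_q$;
\item $r\in\cF(q)$;
\item some $\pi\in[\pi^E]$ is greedy outside $\cS^E$ and has $G^\pi_z(q,q,r)\ge0$ for every deviation $z$.
\end{enumerate}
For (i)$\Rightarrow$(ii), take $\pi\in[\pi^E]$ and a deviation $z=(s,a,h)$. Let $\pi'$ equal $\pi$, except that it plays $a$ at $(s,h)$. By~\eqref{eq:conf},
\[
0\le J(\pi^E;q,r)-J(\pi';q,r)=\mathbb P_{p,\pi^E}(s_h=s)\,G^\pi_z(q,q,r),
\]
and the probability is positive. For (ii)$\Rightarrow$(iii), choose greedy actions outside $\cS^E$ backward in $h$. For (iii)$\Rightarrow$(i), the gap inequalities and~\eqref{eq:conf} make $\pi$ greedy on $\cS^E$ as well. So $\pi$ is optimal, and it has the same utility as $\pi^E$.

By~\eqref{eq:conf}, the gap $G^\pi_z(u,v,r)$ does not depend on $u\in[p]$. Hence (i)$\Leftrightarrow$(ii) gives $\cR^\cap=\cF^\cap([p])$ and $\cR^\cup\subseteq\cF^\cup([p])$.

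Conversely, let $r\in\cF^\cup([p])$. We build $q\in[p]$ and $\pi\in[\pi^E]$ for $h=H,\dots,1$. At the stage-$h$ triples outside $\cZ^b$, let $q$ move to a minimizer of $V^\pi_{h+1}(\cdot\,;q,r)$. Then let $\pi$ be greedy at the pairs $(s,h)\notin\cS^E$. For every $v\in[p]$, Lemma~\ref{lem:sim} with $q'=v$ and $r'=r$ has $g\ge0$, so $Q^\pi(\cdot\,;q,r)\le Q^\pi(\cdot\,;v,r)$. Thus $G^\pi_z(q,q,r)=\max_{u,v\in[p]}G^\pi_z(u,v,r)\ge0$ for every deviation $z$. This is (iii), and therefore $r\in\cR_q\subseteq\cR^\cup$.
\end{proof}

\section{Sample Complexity Analysis}
Section~\ref{app:conc} defines the good event. Sections~\ref{app:irlo} and~\ref{app:pirlo} are deterministic and independent of each other.

\subsection{Concentration Lemma}\label{app:conc}
For $X\sim\mathrm{Bin}(n,\theta)$ and $t>0$, we use Hoeffding's bound $\mathbb P(X/n-\theta>t)\le e^{-2nt^2}$ and Chernoff's bound $\mathbb P(X<n\theta/2)\le e^{-n\theta/8}$.

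\begin{lemma}[Concentration]\label{lem:conc}
Under~\eqref{eq:cov}, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\widehat\cS^E=\cS^E$, $\widehat\cZ^b=\cZ^b$, and $\|\widehat p_z-p_z\|_1\le b(z)$ for all $z\in\cZ^b$. If moreover $K\ge1$ and $\tau^b\ge T(K)$, then on $\mathcal E$:
\begin{equation}\label{eq:radii}
b(z)\le\frac{2}{\sqrt{K\rho(z)}}\quad(z\in\cZ^b),\qquad H\|b\|_c\le2\sqrt{C_c/K}\quad(c\in\{d,d_\infty\}).
\end{equation}
\end{lemma}
\begin{proof}
We let $\mathcal E$ exclude three events, each of probability at most $\delta/4$.

\emph{Some pair in $\cS^E$ is missing from $\cD^E$.} This has probability at most $|\cS^E|(1-\rho^E_{\min})^{\tau^E}\le\delta/4$.

\emph{Some $z\in\cZ^b$ has $N(z)<\tau^b\rho(z)/2$.} Since $\ln\frac1{1-x}\le\frac{x}{1-x}$, conditions~\eqref{eq:cov} give $\tau^b\ge8L/\rho^b_{\min}$. By Chernoff's bound, the probability is at most $Ze^{-L}=\delta/4$.

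\emph{Some visited $z$ has $\|\widehat p_z-p_z\|_1>\sqrt{2\beta(N(z))/N(z)}$}, where $\beta$ uses the true $Z$ and $S_{\max}$. If $k=0$, then $\widehat p_z=p_z$, so assume $k\ge1$. Fix $z$ and condition on which trajectories visit it, say $n\ge1$ of them. Their next states are independent draws from $p_z$, whose support has at most $k+1$ elements. We have $\|\widehat p_z-p_z\|_1=2\max_B(\widehat p_z(B)-p_z(B))$, where $B$ ranges over the subsets of this support. By Hoeffding's bound, the conditional probability of failure at $z$ is at most
\[
2^{k+1}e^{-\beta(n)}=\frac{2^{k+1}}{e^k(1+n/k)^k}\,e^{-L}\le e^{-L},
\]
because $(1+n/k)^k\ge1+n\ge2$. Summing over $z\in\cZ^b$ gives $\delta/4$.

On $\mathcal E$ both supports are recovered. Hence the algorithm uses the true $Z$ and $S_{\max}$, and the first claim follows. For the second, $\beta$ is nondecreasing, so Lemma~\ref{lem:log} gives $b(z)^2\le4\beta(\tau^b)/(\tau^b\rho(z))\le4/(K\rho(z))$. The bound on $H\|b\|_{d_\infty}$ is then immediate. The bound on $H\|b\|_d$ follows from $\sum_z\sqrt{\rho(z)}\le\sqrt{HZ}$.
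\end{proof}

\subsection{Proof of Theorem~\ref{thm:irlo}}\label{app:irlo}
\begin{proof}
We work on $\mathcal E$. The models in $[\widehat p]$ are confining, since every observed transition is possible under $p$. Pair each $q\in[p]$ with the $q'\in[\widehat p]$ that agrees with it outside $\cZ^b$. This is a bijection, and $\|q_z-q'_z\|_1\le b(z)$ for all $z$. Given $r$, define
\[
r'(z)=\begin{cases}
r(z)+\big\langle p_z-\widehat p_z,\,V^{\pi^E}_{h+1}(\cdot\,;p,r)\big\rangle&\text{if }z\in\cZ^E,\\
r(z)-H\|r\|_\infty\, b(z)&\text{otherwise.}
\end{cases}
\]
For any pair $q,q'$ and any $\pi\in[\pi^E]$, the function $g$ of Lemma~\ref{lem:sim} vanishes on $\cZ^E$, by~\eqref{eq:conf}, and is nonpositive elsewhere. Hence $Q^\pi(\cdot\,;q',r')\le Q^\pi(\cdot\,;q,r)$, with equality on $\cZ^E$, and so $r\in\cF(q)$ implies $r'\in\cF(q')$.

Since $r'$ does not depend on the pair, Theorem~\ref{thm:repr} shows that $r\mapsto r'$ sends each target into the corresponding output. Exchanging the roles of $p$ and $\widehat p$ gives a map in the opposite direction. Both maps satisfy $|r'-r|\le H\|r\|_\infty b$. By~\eqref{eq:dom} and~\eqref{eq:radii} with $K=4C_c/\epsilon^2\ge1$, both Hausdorff distances are at most $H\|b\|_c\le\epsilon$.
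\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:pirlo}
The next lemma is the core of the paper.

\begin{lemma}[Reward Choice]\label{lem:shift}
Let $\eta\ge0$ be a function of $z$, let $w=\max_{z\in\cZ^E}\eta(z)$, and let $\lambda=2H^2w$. For a reward $r$, set
\[
r'=r+\|r\|_\infty(\lambda\oneE-H\eta).
\]
Let $u,v,u',v'$ be models such that $u'$ is confining and, for all $z$, $\|u_z-u'_z\|_1\le\eta(z)$ and $\|v_z-v'_z\|_1\le\eta(z)$. Then, for every deviation $z$ and every $\pi\in[\pi^E]$,
\[
G^\pi_z(u',v',r')\ge G^\pi_z(u,v,r).
\]
\end{lemma}
\begin{proof}
The case $r=0$ is trivial, so by scaling we assume $\|r\|_\infty=1$. Apply Lemma~\ref{lem:sim} with $(q,q')=(u,u')$ and with $(q,q')=(v,v')$. In both cases, and for any policy,
\[
\lambda\oneE-2H\eta\ \le\ g\ \le\ \lambda\oneE .
\]
Let $z=(s,a,h)$, and let $n=H-h+1$ be the number of remaining steps. Then
\[
Q^{\pi^E}(z^E;u',r')-Q^{\pi^E}(z^E;u,r)
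\overset{(1)}{\ge} n(\lambda-2Hw)
\overset{(2)}{\ge}(n-1)\lambda
\overset{(3)}{\ge} Q^\pi(z;v',r')-Q^\pi(z;v,r),
\]
where at (1) we use that all $n$ steps of the expert lie in $\cZ^E$, since $u'$ is confining; at (2) that $2nHw\le\lambda$; and at (3) that the first step $z$ of the deviation lies outside $\cZ^E$. Rearranging gives the claim.
\end{proof}

\begin{lemma}[Performance Decomposition]\label{lem:dec}
On $\mathcal E$, the outputs of \pirlo{} satisfy $\widehat\cR^\cap\subseteq\cR^\cap\subseteq\cR_p\subseteq\cR^\cup\subseteq\widehat\cR^\cup$ and, for $c\in\{d,d_\infty\}$,
\[
\max\big\{\cH_c(\cR^\cap,\widehat\cR^\cap),\ \cH_c(\cR^\cup,\widehat\cR^\cup)\big\}\le2H\|b\|_c+4H^3\max_{z\in\cZ^E}b(z).
\]
\end{lemma}
\begin{proof}
On $\mathcal E$ we have $[p]\subseteq\widehat\cC$, so the inclusions follow from Theorem~\ref{thm:repr}. They leave one direction of each Hausdorff distance to bound.

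For $q\in\widehat\cC$, let $q^\circ\in[p]$ equal $p$ on $\cZ^b$ and $q$ elsewhere. Both models are confining, and $\|q_z-q^\circ_z\|_1\le2b(z)$ for all $z$. We apply Lemma~\ref{lem:shift} with $\eta=2b$, so that $r\mapsto r'$ is the map~\eqref{eq:map}.
\begin{itemize}[leftmargin=*]
\item Let $r\in\cR^\cap=\cF^\cap([p])$. For all $z,\pi$ and all $u,v\in\widehat\cC$, we get $G^\pi_z(u,v,r')\ge G^\pi_z(u^\circ,v^\circ,r)\ge0$. Hence $r'\in\widehat\cR^\cap$.
\item Let $r\in\widehat\cR^\cup$. For all $z,\pi$, there are $u,v\in\widehat\cC$ with $G^\pi_z(u^\circ,v^\circ,r')\ge G^\pi_z(u,v,r)\ge0$. Hence $r'\in\cF^\cup([p])=\cR^\cup$.
\end{itemize}
Finally, $\|\oneE\|_c\le H$ because $\cZ^E\subseteq\cZ^b$. By~\eqref{eq:dom}, $c(r,r')\le2H\|b\|_c+H\lambda$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:conc} and~\ref{lem:dec} give inclusion monotonicity. Let $K=80(C_c+C_E)/\epsilon^2$, which is at least $1$ because $\epsilon\le2H$. If $\tau^b\ge T(K)$, then Lemma~\ref{lem:dec}, the bounds~\eqref{eq:radii}, and the Cauchy--Schwarz inequality show that, on $\mathcal E$, both Hausdorff distances are at most
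\[
\frac{4\sqrt{C_c}+8\sqrt{C_E}}{\sqrt K}\le\sqrt{\frac{80(C_c+C_E)}{K}}=\epsilon.\qedhere
\]
\end{proof}

\section{Technical Lemmas}\label{app:tech}
Both lemmas are standard. We prove them to keep the paper self-contained.

\begin{lemma}[Simulation]\label{lem:sim}
For any policy $\pi$, models $q,q'$, and rewards $r,r'$,
\[
Q^\pi(\cdot\,;q',r')-Q^\pi(\cdot\,;q,r)=Q^\pi(\cdot\,;q',g),\qquad
g(z)=r'(z)-r(z)+\big\langle q'_z-q_z,\,V^\pi_{h+1}(\cdot\,;q,r)\big\rangle .
\]
The inner product is at most $H\|r\|_\infty\|q'_z-q_z\|_1$ in absolute value.
\end{lemma}
\begin{proof}
Let $Q,V$ and $Q',V'$ be the value functions of $\pi$ under $(q,r)$ and $(q',r')$. Subtracting their Bellman equations gives $(Q'-Q)(z)=g(z)+\langle q'_z,V'_{h+1}-V_{h+1}\rangle$. This is the Bellman equation of $\pi$ under $(q',g)$, which has a unique solution. The last claim follows from $|V|\le H\|r\|_\infty$.
\end{proof}

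\begin{lemma}\label{lem:log}
If $K\ge1$ and $\tau\ge T(K)$, then $\beta(\tau)\le\tau/K$.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. Otherwise, apply $\ln(ex)\le x$ to $x=(1+\tau/k)/(2K)$, and use $1/(2K)\le\ln2$:
\[
\beta(\tau)\le L+k\ln(2K)+\frac{k+\tau}{2K}\le L+k\ln(4K)+\frac{\tau}{2K}\le\frac{T(K)+\tau}{2K}\le\frac\tau K.\qedhere
\]
\end{proof}

\end{document}
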